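# A Short Proof of Asymptotic Normality in a Semiparametric Network Formation Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives short proofs of the identification, consistency, and asymptotic normality results of Candelaria (2020) for a network formation model with a special regressor. The estimator is exactly a weighted average over dyads, and the weights, including the kernel first step, do not involve the links. Given the agents' attributes it is therefore a sum of independent terms, to which Lindeberg's theorem applies directly. The original normality theorem needs repair: its hypotheses are contradictory, and its conclusion omits two constants and a random centering term. I prove the repaired theorem, show by example that the centering term cannot be dropped, and derive the limit laws under deterministic centering.

*Keywords:* Network formation, Special regressor, Dyadic data, Conditional central limit theorem.

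## 1 Introduction

Two people may be linked because they resemble each other, or because each is sociable for reasons the researcher cannot see. Candelaria (2020), cited below as [C], separates these explanations in the undirected model

$$
D_{ij}=\mathbf 1\left[v_{ij}+W_{ij}'\theta_0+A_i+A_j-U_{ij}\ge 0\right], \tag{1}
$$

where $A_i$ and $U_{ij}$ are unobserved and have unknown distributions. He identifies $\theta_0$ through the special regressor $v_{ij}$, and estimates it by averaging over tetrads after a kernel first step. The main inference result, [C, Theorem 4.2], is an asymptotically linear representation with a normal limit. Its proof linearizes the first step and computes three Hájek projections of statistics of orders four and six.

This paper makes two contributions. The first is a proof with no linearization and no projection. Relabeling the agents collapses the tetrad average to a dyad average. Conditioning on the attributes then makes the weights nonrandom and the links independent. The first step only has to be uniformly consistent.

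The second contribution concerns the statement. Assumptions 4.1.2 and 4.1.5 of [C] require the trimming parameter $\tau$ and the bandwidth $h$ to satisfy

$$
n^2\tau\to0,\qquad h/\tau\to0,\qquad n^{1-\delta}h^{d}\to\infty, \tag{2}
$$

where $\delta>0$ and $d\ge3$. The first two conditions give $h=o(n^{-2})$, which contradicts the third. The printed theorem thus holds vacuously, and I do not offer that as a proof.

Once $n^2\tau\to0$ is removed, the printed conclusion is false in general (Proposition 4.1). Theorem 4.2 below keeps the original estimator, influence function, and rate, corrects the constants, and restores a missing centering term. It also shows that the standardized estimator centered at $\theta_0$ is asymptotically standard normal exactly when that term vanishes. Theorem 4.3, which the main proof does not use, gives limit laws with deterministic centering under additional conditions.

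The ingredients have precedents. The identification integral and the form of the correction for an estimated density are due to Lewbel (2000); see Honoré and Lewbel (2002) for fixed effects. Graham (2017), Jochmans (2018), and [C] use the conditional independence of links together with a projection of the tetrad statistic, an approach that Szini (2023) sets out for linear models. The collapse to dyads is a network version of the equivalence between pairwise differencing and demeaning (see Ishimaru 2021).

The closest later work is Qu, Chen, Yan, and Chen (2024). They avoid tetrads by proposing a least-squares estimator for directed networks with fixed degree parameters, whereas I retain the model and estimator of [C]. Lemma B.2 uses a device of Hoeffding (1963), and the proof of Theorem 4.3 adapts the projection argument of Powell, Stock, and Stoker (1989). That dyadic averages can converge at either rate $\sqrt n$ or rate $n$ is well known (Menzel 2021).

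Section 2 describes the model. Section 3 treats identification, Section 4 treats inference, and Section 5 concludes. Appendix A contains the proofs, and Appendix B the two elementary lemmas they use.

## 2 Network formation model

Agent $i\in\{1,\dots,n\}$ has attributes $\zeta_i=(v_i,X_i,A_i)$, of which $v_i\in\mathbb R$ and $X_i\in\mathbb R^K$ are observed. Links follow (1), with $U_{ij}=U_{ji}$. The regressors $W_{ij}\in\mathbb R^K$ and $v_{ij}\in\mathbb R$ are known symmetric functions of $(X_i,X_j)$ and $(v_i,v_j)$, respectively.

All the theorems also cover the *dyadic design* used in the simulations of [C]. In that design there is no $v_i$, and the $v_{ij}=v_{ji}$ are i.i.d. across unordered pairs and independent of all the $\zeta$'s and $U$'s.

### 2.1 Notation

Write $x_{ij}=(X_i,X_j)$, $z_{ij}=(v_{ij},x_{ij})$, and $O_{ij}=(\zeta_i,\zeta_j,v_{ij},U_{ij})$. Let $d=2K+1$ and $N=n(n-1)$. Let $\Omega_n$ be the $\sigma$-field generated by all $\zeta_i$ and $v_{ij}$, and let $p_{ij}=P(D_{ij}=1\mid\Omega_n)$.

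A tetrad $\sigma=(i,j,k,l)$ is an ordered list of four distinct agents. For any array $Y$ indexed by ordered pairs, set

$$
\tilde Y_\sigma=Y_{ij}-Y_{il}-Y_{kj}+Y_{kl}.
$$

This operation annihilates arrays of the form $a_i+a_j$. Angle brackets $\langle\cdot\rangle$ denote the average of an array over all ordered tuples of distinct agents; for example, $\langle Y\rangle=N^{-1}\sum_{i\ne j}Y_{ij}$. Positive constants $c$ and $C$ do not depend on $n$.

## 3 Identification

The following conditions are Assumptions 3.1.1–3.1.5 of [C].

**Assumption 3.1.** The $\zeta_i$ are i.i.d. Given $\Omega_n$, the $U_{ij}$, $i<j$, are independent, and the law of $U_{ij}$ is a common symmetric function of $(\zeta_i,\zeta_j)$.

By the *data* of a set of agents I mean their $\zeta$'s together with $(v_{ij},U_{ij})$ for pairs inside the set. Each $U_{ij}$ can be generated from $\zeta_i$, $\zeta_j$, and an independent uniform draw. Hence the data of two sets are independent given the data of their intersection.

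**Assumption 3.2.** Given $x_{ij}$, the following hold.

1. The regressor $v_{ij}$ has a positive density $f(\cdot\mid x_{ij})$ on its support $[\underline s,\overline s]$, where $-\infty\le\underline s<0<\overline s\le\infty$.
2. The threshold $S_{ij}=U_{ij}-W_{ij}'\theta_0-A_i-A_j$ is integrable, independent of $v_{ij}$, and takes values in $[\underline s,\overline s]$.
3. The disturbance $U_{ij}$ has mean zero.

**Assumption 3.3.** The matrix $\Gamma_0=E[\tilde W_\sigma\tilde W_\sigma']$ is finite and nonsingular.

Set $f_{ij}=f(v_{ij}\mid x_{ij})$, $\varphi_{ij}=D_{ij}-\mathbf 1[v_{ij}>0]$, and $D^*_{ij}=\varphi_{ij}/f_{ij}$.

**Theorem 3.1.** *Under Assumption 3.2,*

$$
\mu_{ij}:=E[D^*_{ij}\mid x_{ij}]=W_{ij}'\theta_0+E[A_i+A_j\mid x_{ij}].
$$

*Under Assumptions 3.1–3.3, $E[\tilde D^*_\sigma\mid X_1,\dots,X_n]=\tilde\mu_\sigma=\tilde W_\sigma'\theta_0$. Thus $\theta_0$ is identified, and $\theta_0=\Gamma_0^{-1}E[\tilde W_\sigma\tilde D^*_\sigma]$ whenever the last expectation exists.*

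*Proof.* See Appendix A.1.

## 4 Inference

Let $f_x$ and $f_{vx}$ be the densities of $x_{ij}$ and $z_{ij}$. For a kernel $\mathcal K$ on $\mathbb R^m$, write $\mathcal K^h(u)=h^{-m}\mathcal K(u/h)$. The first-step estimates $\hat f_{x,ij}$ and $\hat f_{vx,ij}$ are the averages of

$$
\mathcal K_x^h(x_{kl}-x_{ij})\quad\text{and}\quad \mathcal K_{vx}^h(z_{kl}-z_{ij})
$$

over ordered pairs $(k,l)$ of agents other than $i$ and $j$. Set $1/\hat f_{ij}=\hat f_{x,ij}/\hat f_{vx,ij}$. Let $I_{ij}$ indicate that $z_{ij}$ is farther than $\tau$ from the boundary of its support, and set $\hat D_{ij}=\varphi_{ij}I_{ij}/\hat f_{ij}$.

Fix a set $\mathcal X\subseteq\mathbb R^K$ and let $V_\sigma=\tilde W_\sigma\mathbf 1[X_i,X_j,X_k,X_l\in\mathcal X]$. The estimator is

$$
\hat\theta_n=\hat\Gamma^{-1}\big\langle V\,\widetilde{\hat D}\big\rangle,\qquad \hat\Gamma=\langle V\tilde W'\rangle .
$$

The choice $\mathcal X=\mathbb R^K$ gives exactly the estimator of [C], and then $\Gamma:=E[V_\sigma\tilde W_\sigma']$ equals $\Gamma_0$. Other choices, always with $\Gamma$ nonsingular, matter only in Section 4.3. Undefined inverses are set to zero.

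Let $w_{ij}$ be the average of $V_{(i,j,k,l)}$ over $(k,l)$, and let $\chi_{ij}=E[V_{(i,j,k,l)}\mid x_{ij}]$. Exchanging $i$ with $k$, or $j$ with $l$, changes the sign of $V_\sigma$. The four terms of $\tilde Y_\sigma$ therefore contribute equally to $\langle V\tilde Y\rangle$, for any array $Y$. This gives the exact identities

$$
\langle V\tilde Y\rangle=4\langle wY\rangle,\qquad \hat\theta_n=4\hat\Gamma^{-1}\langle w\hat D\rangle. \tag{3}
$$

### 4.1 Consistency

The law of the covariates is fixed. Until Section 4.3, the law of the unobservables may vary with $n$.

**Assumption 4.1.** The vector $\tilde W_\sigma$ is bounded. On their supports, $f_x$ and $f_{vx}$ are bounded and have bounded derivatives up to some order $M>d$, and $f_{vx}\ge c$.

**Assumption 4.2.** The kernels are bounded, have compact support, integrate to one, and have vanishing moments of orders $1,\dots,M-1$. Moreover, $\tau\to0$, $I_{ij}\to1$ almost surely, $h/\tau\to0$, $nh^M\to0$, and $n^{1-\delta}h^d\to\infty$ for some $\delta>0$.

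All of these conditions appear in [C, Section 4.1]. I have dropped $n^2\tau\to0$, along with the smoothness and moment conditions in [C, Assumptions 4.1.3 and 4.1.4].

Since $f_{vx}\ge c$, the support of $z_{ij}$ has finite volume and $[\underline s,\overline s]$ is bounded. It follows that $c\le f_{ij}\le C$ and that $D^*_{ij}$ is bounded. By exchangeability and the symmetry of the regressors, $f_{ij}$, $I_{ij}$, and $\chi_{ij}$ are symmetric in $i$ and $j$.

**Theorem 4.1.** *Under Assumptions 3.1–3.3, 4.1, and 4.2, $\hat\theta_n\overset p\to\theta_0$.*

*Proof.* See Appendix A.2.

### 4.2 Asymptotic distribution

As in the proof of [C, Theorem 4.2], define

$$
\xi_{ij}=\big(D^*_{ij}-E[D^*_{ij}\mid\Omega_n]\big)I_{ij}\chi_{ij}=\frac{D_{ij}-p_{ij}}{f_{ij}}I_{ij}\chi_{ij},
$$

$$
\Upsilon_n=E[\xi_{ij}\xi_{ij}'],\qquad \varrho_n=E\big[p_{ij}(1-p_{ij})I_{ij}/f_{ij}\big].
$$

**Assumption 4.3.** For large $n$, the smallest eigenvalue of $\Upsilon_n$ is at least $c\varrho_n$. Also, $n\varrho_n\to\infty$.

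When the law of the data is fixed, $\Upsilon_n$ increases as $\tau$ decreases. The assumption then says only that $\Upsilon_n$ is eventually nonsingular, which is needed to state the theorem.

When the law varies, the first part makes precise the convention in [C] that $\Upsilon_n$ has order $\varrho_n$. The second part replaces the condition $N/\varrho_n\to\infty$ of [C]. That condition always holds, because $\varrho_n$ is bounded, so it cannot prevent the links from becoming deterministic given $\Omega_n$.

Let $\bar\theta_n=E[\hat\theta_n\mid\Omega_n]$, which is the estimator computed with $p_{ij}$ in place of $D_{ij}$. Set

$$
\Sigma_n=32\,\Gamma^{-1}\Upsilon_n\Gamma^{-1},\qquad B_n=\sqrt N\,\Sigma_n^{-1/2}(\bar\theta_n-\theta_0).
$$

**Theorem 4.2.** *Under Assumptions 3.1–3.3 and 4.1–4.3,*

$$
\sqrt N\,\Sigma_n^{-1/2}(\hat\theta_n-\theta_0)=L_n+B_n+o_p(1), \tag{4}
$$

*where*

$$
L_n=4\,\Sigma_n^{-1/2}\Gamma^{-1}\frac1{\sqrt N}\sum_{i\ne j}\xi_{ij}\ \Rightarrow\ \mathcal N(0,\mathrm{Id}).
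$$

*The left side of (4) converges in distribution to $\mathcal N(0,\mathrm{Id})$ if and only if $B_n\overset p\to0$.*

*Proof.* See Appendix A.3.

The statement in [C] is (4) without $B_n$ and without the factors 4 and 32. The 4 comes from (3), and $32=2\cdot4^2$ because $\xi_{ij}=\xi_{ji}$. The term $B_n$ is lost in Part 4 of the original proof, which uses $\tilde W_\sigma'\theta_0$ as the mean of $\tilde D^*_\sigma$ given all attributes. Theorem 3.1 supplies that mean only given the $X$'s.

### 4.3 Deterministic centering

Let $\theta_\tau=4\Gamma^{-1}E[\chi_{ij}D^*_{ij}I_{ij}]$. Taking expectations in (3) and using Theorem 3.1 gives

$$
\theta_\tau-\theta_0=4\Gamma^{-1}E[\chi_{ij}D^*_{ij}(I_{ij}-1)]\to0. \tag{5}
$$

Call the trimming *inactive* if, for all small $\tau$, $\varphi_{ij}(1-I_{ij})=0$ almost surely on $\{X_i,X_j\in\mathcal X\}$. In that case $\theta_\tau=\theta_0$. Since $\varphi_{ij}=0$ unless $v_{ij}$ lies between $0$ and $S_{ij}$, it suffices that $S_{ij}$ stay in a compact subinterval of $(\underline s,\overline s)$ and that $\mathcal X$ be a compact subset of the interior of the support of $X_i$.

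Define

$$
\psi_{ij}=\chi_{ij}\big(D^*_{ij}-E[D^*_{ij}\mid z_{ij}]\big),\qquad
\psi^\circ_{ij}=\psi_{ij}-\chi_{ij}\big(A_i+A_j-E[A_i+A_j\mid x_{ij}]\big).
$$

**Theorem 4.3.** *Suppose that the assumptions of Theorem 4.1 hold, the law of the data is fixed, and $nh^{2d}\to\infty$.*

*(a) With $\bar\psi(\zeta_1)=E[\psi_{12}\mid\zeta_1]$,*

$$
\sqrt n(\hat\theta_n-\theta_\tau)\Rightarrow\mathcal N\big(0,\ 64\,\Gamma^{-1}\operatorname{Var}(\bar\psi(\zeta_1))\,\Gamma^{-1}\big).
$$

*(b) In the dyadic design, suppose also that the trimming is inactive, $E[U_{ij}\mid\zeta_i,\zeta_j]=0$, and $\mathcal K_{vx}(v,x)=\mathcal K_v(v)\mathcal K_x(x)$. Then*

$$
\sqrt N(\hat\theta_n-\theta_0)\Rightarrow\mathcal N\big(0,\ 32\,\Gamma^{-1}E[\psi^\circ_{12}\psi^{\circ\prime}_{12}]\,\Gamma^{-1}\big).
$$

*Proof.* See Appendix A.4.

The bandwidth conditions are compatible when $M>2d$. Part (b) recovers the rate $\sqrt N$ around $\theta_0$. If in addition $A_i$ is a function of $X_i$, then $\psi^\circ=\xi$ for small $\tau$, and the conclusion of [C] holds with corrected constants. The next example shows that when $v_{ij}$ is built from agent attributes, even the rate can fail.

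**Proposition 4.1.** *Let $K=1$, $\mathcal X=\mathbb R$, and $\theta_0=1$. Let $v_i$ be uniform on $[0,1]$, $A_i$ uniform on $\{0,1\}$, and $X_i$ and $U_{ij}$ uniform on $[-1,1]$, all independent. Set*

$$
W_{ij}=X_iX_j,\qquad v_{ij}=10\max(v_i,v_j)^2-5.
$$

*Take $h=n^{-1/7}$, $\tau=n^{-1/8}$, $M=8$, and kernels as in Assumption 4.2. Then the assumptions of Theorem 4.2 hold and $\Sigma_n$ has a finite positive limit. However, $\sqrt N\,|\hat\theta_n-c_n|\overset p\to\infty$ for every deterministic sequence $c_n$.*

*Proof.* See Appendix A.5.

The example does not satisfy the continuity condition in [C, Assumption 4.1.3], but for small $\tau$ no model with $\Upsilon_n\ne0$ does. The function required to be continuous there is

$$
\chi I\,\big\{P(S\le v\mid x)-\mathbf 1[v>0]\big\}/f.
$$

Wherever $\chi I\ne0$, it jumps at $v=0$ unless $P(S=0\mid x)=1$, and in that case $p(1-p)=0$.

## 5 Conclusion

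Given the attributes, the tetrad estimator is linear in independent link indicators. This yields the corrected form of [C, Theorem 4.2] in a few lines. Its natural center is the conditional mean $\bar\theta_n$, whose own fluctuation can change the variance or the rate of inference about $\theta_0$. My results with deterministic centering require a wider bandwidth than Theorem 4.2, and centering at $\theta_0$ also requires control of the trimming bias. I have not treated the second identification result of [C], which plays no role for this estimator.

## A Appendix

### A.1 Proof of Theorem 3.1

Given $(x_{ij},S_{ij})$, the density of $v_{ij}$ cancels the weight $1/f_{ij}$, so

$$
E[D^*_{ij}\mid x_{ij},S_{ij}]=\int_{\underline s}^{\overline s}\big(\mathbf 1[v\ge S_{ij}]-\mathbf 1[v>0]\big)\,dv=-S_{ij}. \tag{6}
$$

The integrand has constant sign, so $E[|D^*_{ij}|\mid x_{ij}]=E[|S_{ij}|\mid x_{ij}]<\infty$. Averaging (6) over $S_{ij}$ proves the first claim.

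Under Assumption 3.1, conditioning on the other $X$'s changes nothing, and $E[A_i+A_j\mid x_{ij}]=E[A_i\mid X_i]+E[A_j\mid X_j]$. The tetrad difference removes this term. Multiplying by $\tilde W_\sigma$ and taking expectations completes the proof. ∎

### A.2 Proof of Theorem 4.1

By Theorem 3.1 and (3), $\hat\Gamma\theta_0=4\langle w\mu\rangle$. Hence, with $r=D^*-\mu$,

$$
\hat\theta_n-\theta_0=4\hat\Gamma^{-1}\Big\{\langle wr\rangle+\langle wD^*(I-1)\rangle+\big\langle w\varphi I(1/\hat f-1/f)\big\rangle\Big\}. \tag{7}
$$

The first average is $O_p(n^{-1/2})$ by Lemma B.1 with $q=1$, applied given the $X$'s. The second is bounded by $C\langle1-I\rangle$, whose mean tends to zero. By Lemma B.2, the third is $o_p(1)$ and $\hat\Gamma\overset p\to\Gamma$. ∎

### A.3 Proof of Theorem 4.2

Given $\Omega_n$, the quantities $\hat\Gamma$, $w$, $\hat f$, and $I$ are fixed. The variables $D_{ij}-p_{ij}$, $i<j$, are independent, with mean zero and variance $p_{ij}(1-p_{ij})$.

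**Part 1: Linear representation.** By (3),

$$
\hat\theta_n-\bar\theta_n=4\Gamma^{-1}\langle\xi\rangle+4\langle a\,(D-p)\rangle,\qquad
a_{ij}=I_{ij}\Big(\frac{\hat\Gamma^{-1}w_{ij}}{\hat f_{ij}}-\frac{\Gamma^{-1}\chi_{ij}}{f_{ij}}\Big).
$$

Lemma B.2 gives $\max|a_{ij}|=o_p(1)$. By conditional independence,

$$
E\big[|\langle a(D-p)\rangle|^2\mid\Omega_n\big]\le\frac2N\max|a_{ij}|^2\,\langle Ip(1-p)\rangle=o_p(\varrho_n/N).
$$

Since $\|\Sigma_n^{-1/2}\|\le C\varrho_n^{-1/2}$, this proves (4).

**Part 2: Normality.** Given $\Omega_n$, $L_n$ is a sum over $i<j$ of independent centered vectors, each bounded by $C(N\varrho_n)^{-1/2}\to0$. Its conditional variance is

$$
32\,\Sigma_n^{-1/2}\Gamma^{-1}\langle Q\rangle\Gamma^{-1}\Sigma_n^{-1/2},\qquad Q_{ij}=\frac{p_{ij}(1-p_{ij})}{f_{ij}^2}I_{ij}\chi_{ij}\chi_{ij}'.
$$

The $Q_{ij}$ have mean $\Upsilon_n$ and second moment $O(\varrho_n)$, and they are independent for disjoint dyads. Lemma B.1 gives $\langle Q\rangle-\Upsilon_n=O_p(\sqrt{\varrho_n/n})=o_p(\varrho_n)$. The conditional variance of $L_n$ therefore tends to $\mathrm{Id}$ in probability. Lindeberg's theorem, applied given $\Omega_n$ along almost surely convergent subsequences, yields

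$$
E[e^{\mathrm it'L_n}\mid\Omega_n]\overset p\to e^{-|t|^2/2}\qquad\text{for every }t. \tag{8}
$$

Taking expectations gives $L_n\Rightarrow\mathcal N(0,\mathrm{Id})$.

**Part 3: Centering.** Since $B_n$ is $\Omega_n$-measurable, (8) implies

$$
Ee^{\mathrm it'(L_n+B_n)}=e^{-|t|^2/2}\,Ee^{\mathrm it'B_n}+o(1).
$$

This tends to $e^{-|t|^2/2}$ for every $t$ if and only if $B_n\overset p\to0$. ∎

### A.4 Proof of Theorem 4.3

The two parts are proved together. In part (a), set $s=1$ and let $\mathcal G$ be generated by the $X$'s. In part (b), set $s=2$ and let $\mathcal G$ be generated by the $\zeta$'s. Call a term *negligible* if it is $o_p(n^{-s/2})$.

When $s=2$, the calculation (6) is valid given $(\mathcal G,U_{ij})$, so $E[D^*_{ij}\mid\mathcal G]=W_{ij}'\theta_0+A_i+A_j$. In both cases, therefore, (7) holds with $r=D^*-E[D^*\mid\mathcal G]$.

**Step 1. The first two averages in (7).** Lemma B.1 with $q=s$, applied given $\mathcal G$, and Lemma B.2 show that $\langle(w-\chi)r\rangle$ is negligible.

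The second average vanishes for large $n$ when $s=2$. When $s=1$, it is the tetrad average of $V_\sigma D^*_{ij}(I_{ij}-1)$, whose second moment tends to zero. By Lemma B.1 and (5), it equals $\Gamma(\theta_\tau-\theta_0)/4$ plus a negligible term. Since $\hat\Gamma^{-1}\Gamma=\mathrm{Id}+O_p(n^{-1/2})$ and $\theta_\tau\to\theta_0$, its contribution to (7) is $\theta_\tau-\theta_0$ plus a negligible term.

**Step 2. Linearizing the third average.** Exactly, $I_{ij}(1/\hat f_{ij}-1/f_{ij})=\Delta_{ij}/\hat f_{vx,ij}$ whenever the denominator is nonzero, where $\Delta_{ij}$ is the average over $(k,l)$ of

$$
\kappa_\sigma=I_{ij}\big\{\mathcal K_x^h(x_{kl}-x_{ij})-\mathcal K_{vx}^h(z_{kl}-z_{ij})/f_{ij}\big\},\qquad E\kappa_\sigma^2\le Ch^{-d}.
$$

Let $\beta_\sigma=E[\kappa_\sigma\mid O_{ij}]$ if $s=1$, and $\beta_\sigma=E[\kappa_\sigma\mid O_{ij},\zeta_k,\zeta_l]$ if $s=2$. For $s=1$, Taylor's formula gives $|\beta_\sigma|\le Ch^M$, as in Lemma B.2. For $s=2$, the product form of the kernel gives

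$$
\beta_\sigma=I_{ij}\,\mathcal K_x^h(x_{kl}-x_{ij})\Big\{1-E\big[\mathcal K_v^h(v_{kl}-v_{ij})\mid v_{ij}\big]/f_{ij}\Big\},
$$

and the term in braces is $O(h^M)$ when $I_{ij}=1$. In both cases,

$$
E|\beta_\sigma|=o(n^{-1}),\qquad E\beta_\sigma^2=o(n^{-2}h^{-d}). \tag{9}
$$

Given $O_{ij}$, the terms $\kappa_\sigma-\beta_\sigma$ are centered, and they are uncorrelated when their pairs $(k,l)$ share fewer than $s$ agents. Lemma B.1 and (9) give $E\Delta_{ij}^2\le Cn^{-s}h^{-d}$.

By Lemma B.2 and the Cauchy–Schwarz inequality, replacing $w/\hat f_{vx}$ by $\chi/f_{vx}$ in $\langle w\varphi\Delta/\hat f_{vx}\rangle$ causes an error of order

$$
O_p\big((n^sh^d)^{-1/2}(nh^d)^{-1/2}\big).
$$

This is negligible because $nh^{2d}\to\infty$. Using (9) again, the third average in (7) equals $\langle H\rangle$ plus a negligible term, where

$$
H_\sigma=\chi_{ij}\varphi_{ij}(\kappa_\sigma-\beta_\sigma)/f_{vx}(z_{ij}).
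$$

**Step 3. Reduction to dyads.** Let $G_{kl}=E[H_\sigma\mid O_{kl}]$ and $R_\sigma=H_\sigma-G_{kl}$. Then $R_\sigma$ has mean zero given the data of any set of at most $s$ of its agents. For subsets of $\{k,l\}$ this holds by construction. For the remaining sets, use $E[R_\sigma\mid O_{ij}]=0$ when $s=1$. When $s=2$, integrate over $v_{kl}$ alone, which sends both $H_\sigma$ and $G_{kl}$ to zero.

Terms $R_\sigma$ sharing at most $s$ agents are thus uncorrelated. Lemma B.1 gives $E|\langle R\rangle|^2\le Cn^{-s-1}h^{-d}$, so $\langle R\rangle$ is negligible.

Next, let $u_\tau(z)=E[\chi_{ij}I_{ij}D^*_{ij}\mid z_{ij}=z]$ and $\bar u_\tau(x)=E[\chi_{ij}I_{ij}D^*_{ij}\mid x_{ij}=x]$, both set to zero off the supports. In the integral defining $G_{kl}$, the density $f_{vx}$ cancels. Up to the contribution of $\beta_\sigma$, which tends to zero in mean square by (9),

$$
G_{kl}=(\mathcal K_x^h*\bar u_\tau)(x_{kl})-(\mathcal K_{vx}^h*u_\tau)(z_{kl}).
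$$

The functions $u_\tau$ and $\bar u_\tau$ are uniformly bounded and vanish outside fixed sets of finite volume. They therefore converge in Lebesgue $L^2$ to their untrimmed versions. Convolution with $\mathcal K^h$ is uniformly bounded on $L^2$ and converges strongly to the identity. Since the densities are bounded, $G_{kl}$ converges in mean square to

$$
g_{kl}=\chi_{kl}\big(\mu_{kl}-E[D^*_{kl}\mid z_{kl}]\big).
$$

Both $G$ and $g$ are centered, and they are centered given $\mathcal G$ when $s=2$. By Lemma B.1 with $q=s$, $\langle G-g\rangle$ is negligible.

**Step 4. Limit laws.** Collecting terms,

$$
\hat\theta_n-\theta_\tau=4\hat\Gamma^{-1}\langle\chi r+g\rangle+o_p(n^{-s/2}).
$$

When $s=1$, $\chi r+g=\psi$. The terms $\psi_{ij}-\bar\psi(\zeta_i)-\bar\psi(\zeta_j)$ are centered given either agent, so their average is $O_p(1/n)$ by Lemma B.1. Hence $\langle\psi\rangle=\frac2n\sum_i\bar\psi(\zeta_i)+O_p(1/n)$, and the i.i.d. central limit theorem proves (a).

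When $s=2$, $\chi r+g=\psi^\circ$. Given $\mathcal G$, the $\psi^\circ_{ij}$, $i<j$, are independent, centered, and bounded. Their average conditional variance tends to $E[\psi^\circ_{12}\psi^{\circ\prime}_{12}]$ by Lemma B.1. Lindeberg's theorem, applied as in (8), proves (b). ∎

### A.5 Proof of Proposition 4.1

The vector $z_{ij}$ is uniform on $[-5,5]\times[-1,1]^2$. Also, $S_{ij}\in[-4,2]$, $\chi_{ij}=W_{ij}$, and $\Gamma=4/9$. Since $0<p_{ij}<1$ with positive probability, $\Sigma_n$ has a finite positive limit. The assumptions of Theorems 4.2 and 4.3(a) therefore hold.

By Theorem 4.3(a), it suffices to show that $\bar\psi(\zeta_1)$ is not almost surely constant. Fix $v_1=t$ and $X_1=x$, and raise $A_1$ from 0 to 1. Terms depending only on $z_{12}$ cancel, leaving

$$
\bar\psi(t,x,1)-\bar\psi(t,x,0)=10\,E\Big[W_{12}\,\mathbf 1\big[-1\le v_{12}+W_{12}+A_2-U_{12}<0\big]\ \Big|\ v_1=t,\ X_1=x\Big].
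$$

Suppose that $1<10t^2-5<5/4$ and $x>3/4$. Then $v_{12}>1$, so the indicator can equal one only if $W_{12}<0$. It does equal one on the event

$$
\{v_2<t,\ A_2=0,\ X_2<-2/3,\ U_{12}>3/4\},
$$

which has positive probability. The difference is thus strictly negative for a set of $(t,x)$ of positive probability. ∎

The failure also occurs with the true density and no trimming. In that case only the first average in (7) remains, $\chi r$ replaces $\psi$, and the difference just computed is unchanged.

## B Technical Appendix

**Lemma B.1.** *Let $T$ be an array of random vectors indexed by ordered pairs or by tetrads. Suppose that $E[T_\alpha'T_\gamma]=0$ whenever $\alpha$ and $\gamma$ share fewer than $q$ agents. Then*

$$
E|\langle T\rangle|^2\le Cn^{-q}\langle E|T|^2\rangle.
$$

*The same holds for conditional expectations.*

*Proof.* Each index shares at least $q$ agents with a fraction $O(n^{-q})$ of all indices. Expand the square and use $2|T_\alpha'T_\gamma|\le|T_\alpha|^2+|T_\gamma|^2$. ∎

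**Lemma B.2.** *Under the assumptions of Theorem 4.1, $\hat\Gamma-\Gamma=O_p(n^{-1/2})$. Moreover, each of*

$$
|w_{ij}-\chi_{ij}|,\qquad I_{ij}|\hat f_{x,ij}-f_x(x_{ij})|,\qquad I_{ij}|\hat f_{vx,ij}-f_{vx}(z_{ij})|
$$

*has second moment $O(1/(nh^d))$, and its maximum over $i\ne j$ is $o_p(1)$. Consequently, $\max I_{ij}|1/\hat f_{ij}-1/f_{ij}|=o_p(1)$.*

*Proof.* The first claim is Lemma B.1 with $q=1$.

Now condition on $O_{ij}$. Each density estimate, and each coordinate of $w_{ij}$, is an average $\bar Y$ of terms $Y_{kl}$ over ordered pairs of the other $n-2$ agents. Terms on disjoint pairs are i.i.d., with $|Y-EY|\le b$ and $\operatorname{Var}Y\le b$, where $b=Ch^{-d}$.

For $w_{ij}$, the mean is $\chi_{ij}$. For the density estimates, $I_{ij}=1$ and $h/\tau\to0$ place the kernel window inside the support for large $n$. Taylor's formula and the vanishing moments then show that the mean equals the true density plus $O(h^M)$, uniformly. Lemma B.1 gives the second-moment bound.

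For the maximum, put the $n-2$ agents in any order and average $Y$ over the $m=\lfloor(n-2)/2\rfloor$ consecutive disjoint pairs. This gives a mean of $m$ i.i.d. terms, and $\bar Y$ is the average of these means over all orderings (Hoeffding 1963). Jensen's inequality and the bound $e^u\le1+u+u^2$ for $|u|\le1$ give

$$
E\exp\{\lambda m(\bar Y-EY)\}\le\exp(m\lambda^2b)\qquad\text{for }|\lambda|\le1/b.
$$

For $0<\varepsilon\le1$, take $\lambda=\pm\varepsilon/(2b)$ and apply Markov's inequality:

$$
P(|\bar Y-EY|>\varepsilon)\le2\exp\{-m\varepsilon^2/(4b)\}.
$$

Since $m/b\ge n^\delta$ for large $n$, a union bound over the $N$ dyads controls the maximum. The last claim follows because $f_{vx}\ge c$ and $f_x\le C$. ∎
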